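# The sharp control threshold for flocking in planar self-propelled swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planar second-order swarms with self-propulsion $(\alpha-\beta|v|^2)v$, a $C^2$-bounded radial pair potential, and a control of size at most $M$ on each agent. Carrillo, Kalise, Rossi and Trélat steered such swarms to approximate flocks when $M>M_{\alpha,\beta}=\sqrt{4\alpha^3/(27\beta)}$. We prove that this can be done for all such potentials, all numbers of agents and all initial data if and only if $M\ge M_{\alpha,\beta}$. For every smaller $M$ and every large enough number of agents, we design a smooth compactly supported potential with an open set of initial data from which no control approaches a flock or a mill. Below the threshold, we also give a decentralized feedback that aligns almost every initial configuration up to a time-averaged mean-square error $O(M_{\alpha,\beta}-M)$, uniformly in the potential and in the number of agents. This order is optimal. The proofs combine averaging, a simulation of many-body forces by one pair potential, and Liouville's formula.

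## 1. Introduction

Consider $N$ identical agents in the plane, moving according to
$$
\dot x_i=v_i,\qquad \dot v_i=(\alpha-\beta|v_i|^2)v_i-F_i(x)+u_i,\qquad F_i(x)=\frac1N\sum_{j\ne i}\nabla W(x_i-x_j),\tag{1}
$$
where $\alpha,\beta>0$. A control is *admissible* if it is measurable and $|u_i(t)|\le M$ for all $i$ and almost every $t$. We denote by $\mathcal U$ the class of potentials $W(x)=U(|x|)$ of class $C^2$ such that $U,U',U''$ are bounded and $U'(r)\to0$ as $r\to\infty$.

A *cruise velocity* is a vector $\bar v$ with $|\bar v|^2=\alpha/\beta$. A *flock* is an uncontrolled solution that translates rigidly at a cruise velocity, and a *mill* is one that rotates rigidly. A state with $v_i=\bar v$ and $|F_i|\le\kappa$ for all $i$ is a *$\kappa$-flock*. When $\kappa\le M$, the control $u_i=F_i$ maintains it.

These patterns were explored numerically in [7], and their stability is studied in [1, 4, 13]. The control of alignment models is treated in [3]. Recent work on feedback stabilization of interacting particles includes [9, 11].

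For (1), Carrillo, Kalise, Rossi and Trélat [5] used the Jurdjevic–Quinn method [10] to reach $\kappa$-flocks from any initial state, for any $W\in\mathcal U$, provided that
$$
M>M_{\alpha,\beta}=\max_{s\ge0}(\alpha s-\beta s^3)=\sqrt{\frac{4\alpha^3}{27\beta}}.
$$
Under this condition the control can stop every agent, which is the first step of their strategy. In a remark on sharpness, they suggest that weak controls may meet *black holes*, that is, regions that no control can leave. This notion comes from [14], where it is studied for first-order opinion models.

It is not evident that $M_{\alpha,\beta}$ has any meaning for the control problem itself. A flock can be reached without stopping anybody, and an isolated agent can be turned by an arbitrarily small force. To our knowledge, the sharpness of the bound has remained open.

Our goal is to show that $M_{\alpha,\beta}$ is the exact potential-independent threshold, and to determine the order of the disorder that remains below it. Both sides of the answer involve phase-space volume. The control can heat the internal vibrations of a group of agents, and conservative forces cannot remove this entropy. This is the main difficulty in building a black hole. It is also the reason why near-alignment remains possible below the threshold.

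Several tools have classical sources. The averaging of stiff oscillations follows [15, 17, 2]. Assigning separate ranges of distances to separate pairs is a device from inverse potential design [6], and computing with linkages goes back to Kempe, see [12]. The volume inequality of Section 5 is a form of the positivity of entropy production [16]. Autonomous Hamiltonian engines are studied, with other aims, in [8]. We prove the versions that we need.

Section 2 states the results and describes the strategy. Section 3 shows how one pair potential can simulate many-body forces. Sections 4 and 5 contain the proofs of Theorems 1 and 2.

## 2. Main results

### 2.1. First main result: black holes below the threshold

We measure the distance from rigid motions by
$$
\Delta(x,v)=\min_{V\in\mathbb R^2,\ \Omega\in\mathbb R}\ \frac1N\sum_{i=1}^N|v_i-V-\Omega x_i^\perp|^2 .
$$
It vanishes on all flocks and all mills.

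**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $0\le M<M_{\alpha,\beta}$. For every $N\ge N_0(M/M_{\alpha,\beta})$, there exist a smooth compactly supported radial potential $W$ and a nonempty open set of initial data such that, from these data, for every admissible control and every $t\ge0$,*
$$
\alpha\int_t^{t+1/\alpha}\Delta(x(t'),v(t'))\,dt'\ \ge\ c\,\frac\alpha\beta\Big(1-\frac M{M_{\alpha,\beta}}\Big).\tag{2}
$$
*The same holds, with the same initial data, for every $\tilde W\in\mathcal U$ such that $\sup|\nabla\tilde W-\nabla W|\le(M_{\alpha,\beta}-M)/4$.*

**Remark 1 (Flocks and mills are out of reach).** There is $\kappa_0>0$ such that these trajectories never satisfy $\max_i|v_i-\bar v|+\max_i|F_i|\le\kappa_0$ for a cruise velocity $\bar v$. Otherwise we could switch the control off at that time. By Gronwall's lemma, $\Delta$ would stay small for a time $1/\alpha$, contradicting (2). For the same reason, every mill has a neighborhood that these trajectories never enter.

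**Remark 2 (Scope).** The potential is designed for the purpose and depends on $M$ and $N$. We do not estimate $N_0$. The theorem does not identify the threshold of an individual potential, such as a given Morse potential.

The construction starts from a one-dimensional observation. If $M<M_{\alpha,\beta}$, an isolated agent cannot be slowed through the speed $\sqrt{\alpha/(3\beta)}$. Two agents running in opposite directions on a line therefore cannot be aligned. We reproduce this obstruction inside a cohesive planar swarm, in four steps.

**Step 1: A mechanism.** Most agents form clusters that circulate on two thin belts, giving two opposite streams. A small fraction spins rapidly on two wheels geared to the belts. The drag of the wheels makes them trail behind, and this aligns the belts with the mean velocity.

**Step 2: Vibrations.** The control can weaken the thrust by heating the clusters. We let the stiffness of the belt clusters decrease along most of a long cycle, so that heat pushes the belts forward. The stiffness is restored on a short part of the cycle, using energy stored during the rest of it.

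**Step 3: A trapping region.** We exhibit inequalities that no admissible control can violate. They allow the belts to stall only on the short part of the cycle.

**Step 4: Conclusion.** A stall requires vibrations with energy at least of order $M_{\alpha,\beta}-M$, which gives (2). Finally, a few additional agents generate the forces of the mechanism from one pair potential.

### 2.2. Second main result: control at and below the threshold

**Theorem 2.** *Fix a cruise velocity $\bar v$.*

1. *Let $M\ge M_{\alpha,\beta}$. For all $N$, $W\in\mathcal U$ and $\kappa>0$, every initial state can be steered in finite time to a $\kappa$-flock of velocity $\bar v$.*
2. *Let $0<M<M_{\alpha,\beta}$. There is a $C^1$ map $\mathbf u:\mathbb R^2\to\mathbb R^2$ with $|\mathbf u|\le M$ such that, for all $N$, all $W\in\mathcal U$ and almost every initial state, the feedback $u_i=\mathbf u(v_i)$ gives*
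$$
\limsup_{t\to\infty}\frac1t\int_0^t\frac1N\sum_{i=1}^N|v_i-\bar v|^2\,dt'\ \le\ C\,\frac\alpha\beta\Big(1-\frac M{M_{\alpha,\beta}}\Big),\tag{3}
$$
*where $C$ is an absolute constant. From any initial state, (3) can be achieved by applying a preliminary admissible control before the feedback.*

The first statement adds the endpoint to the result of [5]. For the second, energy alone is not a Lyapunov function. We use a free energy whose temperature is proportional to $M_{\alpha,\beta}-M$.

Let $\mathcal D(M)$ be the supremum, over $N$, $W\in\mathcal U$ and initial states, of the infimum over admissible controls of the left-hand side of (3). Since $\frac1N\sum|v_i-\bar v|^2\ge\Delta$, the two theorems and Remark 1 give the following.

**Corollary.** *Let $M>0$. Every swarm with $W\in\mathcal U$ can be steered from every initial state to a $\kappa$-flock, for every $\kappa>0$, if and only if $M\ge M_{\alpha,\beta}$. Moreover,*
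$$
c\,\frac\alpha\beta\Big(1-\frac M{M_{\alpha,\beta}}\Big)_+\le\mathcal D(M)\le C\,\frac\alpha\beta\Big(1-\frac M{M_{\alpha,\beta}}\Big)_+ .
$$

## 3. Many-body forces from a pair potential

By rescaling time and velocity, we assume from now on that $\alpha=\beta=1$. We set
$$
f(v)=(1-|v|^2)v,\qquad a=\frac1{\sqrt3},\qquad M_*=a-a^3,\qquad \varepsilon=M_*-M .
$$
We will use the elementary inequality
$$
(f(v)-f(v'))\cdot(v-v')\le|v-v'|^2-\tfrac14|v-v'|^4.\tag{4}
$$

### 3.1. Averaged inequalities

Consider functions of time that depend on a large parameter $K$. A function is *slow* if it and its derivative are bounded independently of $K$. We write $\phi\simeq\psi$ if
$$
\phi=\psi+\dot w+r\qquad\text{with}\qquad \sup|w|+\sup|r|=O(K^{-1/2}),
$$
and $\phi\preceq\psi$ if the same holds with $\le$ in place of equality. The first relation can be multiplied by a slow function, and the second by a nonnegative slow function.

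**Lemma 1.** *Let $\nu>0$, and let $X$ be absolutely continuous with $X(0)<-\nu$. Suppose that, on every interval where $-\nu\le X\le0$, we have $\dot X\le-\nu+\dot w+r$ with $|w|\le\nu/3$ and $|r|\le\nu$. Then $X$ remains negative.*

*Proof.* On an interval where $X$ passes from $-\nu$ to $0$, its increment would be at most $2\nu/3$. ∎

### 3.2. The simulation result

Fix $J\ge2$ and positive rational weights $m_1,\dots,m_J$ with sum one. When all $m_jn$ are integers, divide $n$ agents into clusters $I_j$ of size $m_jn$. Let $X_j$ be the center of $I_j$, and set $\Sigma_j=\frac1n\sum_{i\in I_j}|x_i-X_j|^2$.

Let $\mathcal K\subset(\mathbb R^2)^J$ be invariant under direct isometries and compact modulo them. Assume that $|X_j-X_{j'}|\ge10r>0$ on $\mathcal K$ for $j\neq j'$. Given smooth invariant functions $G_0,\dots,G_J$ near $\mathcal K$, define
$$
\mathcal E(x)=G_0(X)+\sum_{j=1}^JG_j(X)\Sigma_j\quad\text{on}\quad \mathcal K_n=\{x:\ X\in\mathcal K,\ |x_i-X_j|\le r\text{ for }i\in I_j\}.\tag{5}
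$$

**Proposition 1.** *Let $R,\kappa>0$. For every large enough $N$ there exist $n\in[N/2,N]$ as above, a smooth compactly supported radial $W$, and an open set $\mathcal O\subset\mathbb R^{4N}$ with the following properties.*

- *The projection of $\mathcal O$ on the first $n$ agents is $\{x\in\operatorname{int}\mathcal K_n,\ \max|v_i|<R\}$.*
- *Every solution of (1) starting in $\mathcal O$, with $|u_i|\le1$, satisfies*
$$
|F_i-n\nabla_{x_i}\mathcal E|\le\kappa\qquad(i\le n)
$$
*as long as the first $n$ agents stay in $\mathcal K_n$ with speeds at most $R$.*

*Proof.* We call the first $n$ agents *workers* and the others *nodes*. In (a)–(c) we construct energies depending on $x$ and on finitely many hidden variables. Each has a nondegenerate local minimizer in the hidden variables, at which the forces on the workers approximate $n\nabla_{x_i}\mathcal E$. Modulo isometries, these energies are averages of functions from a compact family. The implicit function theorem therefore applies uniformly in $n$ and $x\in\mathcal K_n$.

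**(a) Decoupling the workers.** For $\pi\in(\mathbb R^2)^J$ near $X$, let
$$
\begin{aligned}
\mathcal F_1(x,\pi)&=G_0(\pi)+\sum_j\frac{\Lambda m_j+G_j(\pi)}n\sum_{i\in I_j}|x_i-\pi_j|^2-\Lambda\sum_jm_j\Sigma_j\\
&=G_0(\pi)+\sum_jG_j(\pi)\Sigma_j+\sum_jm_j(\Lambda m_j+G_j(\pi))|X_j-\pi_j|^2 .
\end{aligned}
$$
For large $\Lambda$, there is a nondegenerate minimizer $\pi=X+O(1/\Lambda)$. The equation $\nabla_\pi\mathcal F_1=0$ shows that $n\nabla_{x_i}\mathcal F_1=n\nabla_{x_i}\mathcal E+O(1/\Lambda)$ there. Fix $\Lambda$ so that this error is at most $\kappa/4$.

On $\mathcal K_n$, the term $-\Lambda\sum m_j\Sigma_j$ is the pair energy
$$
\mathcal E_0(x)=\frac1{2n^2}\sum_{i,i'}U_0(|x_i-x_{i'}|),
$$
where $U_0$ is smooth, $U_0(s)=-\Lambda s^2$ for $s\le3r$, and $U_0(s)=0$ for $s\ge4r$.

Write $\pi=g\zeta$, where $g$ is a direct isometry, the first point of $\zeta$ is the origin, and its second point lies on the positive horizontal axis. We regard $\zeta$ as a vector of $\mathbb R^{2J-3}$. Since the clusters lie in disjoint balls, there is a single smooth function $\Theta$ such that
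$$
\mathcal F_1=\mathcal E_0(x)+\frac1n\sum_i\Theta(g^{-1}x_i,\zeta).
$$

**(b) Plane waves.** Approximate $\Theta$ in $C^2$, on the relevant compact set, by a trigonometric polynomial. After a small perturbation of its frequencies, it takes the form
$$
\sum_l\varphi_l(\mathbf d_l\cdot x-c_l\cdot\zeta),\qquad|\mathbf d_l|=1,\quad \mathbf d_l\cdot e_1\ne0 .
$$
The nondegenerate minimizer in $(g,\zeta)$ persists. The forces change by at most $\kappa/4$ if the approximation is good enough.

**(c) A linkage.** We use three kinds of nodes, each with an assigned direction $\mathbf d_l$:

- three *base nodes*, with directions $-e_2,e_1,-e_1$;
- one *slider* for each coordinate of $\zeta$, with direction $e_2$;
- one *output node* for each plane wave, with the direction of that wave.

The nominal position of node $l$ is $Dr_l\mathbf d_l$, where $D$ is large. We choose $r_l>0$ generically, so that all the numbers $r_l$ and $|r_l\mathbf d_l-r_{l'}\mathbf d_{l'}|$, $l<l'$, are positive and distinct.

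Impose the following constraints on the node positions $y=(y_l)$. The base triangle has its nominal side lengths. Each slider is at its nominal distance from the first base node. Each output node is a fixed affine combination of the base nodes and sliders. In this combination the sliders have the coefficients $c_l/(\mathbf d_l\cdot e_1)$, and the three base coefficients are determined by requiring that the nominal positions satisfy the relation.

These constraints are independent. Their solutions near the nominal shape are parametrized by $(g,\zeta)$, where $g$ places the base triangle and $\zeta$ lists the horizontal coordinates of the sliders in the frame $g$. For an output node,
$$
g^{-1}y_l=Dr_l\mathbf d_l+\frac{c_l\cdot\zeta}{\mathbf d_l\cdot e_1}e_1+O(1/D),
$$
and hence
$$
Dr_l-|gx-y_l|=\mathbf d_l\cdot x-c_l\cdot\zeta+O(1/D)
$$
in $C^2$ on bounded sets of $(x,\zeta)$. Set $U_l(s)=\varphi_l(Dr_l-s)$ for output nodes, and $U_l=0$ for the other nodes.

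Let $Q(y)$ be the sum of the squares of the constraints. If $\sum b_l=0$, then
$$
\Big|\sum b_ly_l\Big|^2=-\sum_{l<l'}b_lb_{l'}|y_l-y_{l'}|^2.
$$
Thus $Q$ is a sum of pair terms $Q_{ll'}(|y_l-y_{l'}|)$. Define
$$
\mathcal F(x,y)=\mathcal E_0(x)+\frac1n\sum_{i,l}U_l(|x_i-y_l|)+\Lambda'Q(y).
$$
For large $D$, the restriction of $\mathcal F$ to $\{Q=0\}$ is $C^2$-close to the energy of (b). Fix such a $D$, and use the constraints as coordinates transverse to $\{Q=0\}$. For large $\Lambda'$, the function $\mathcal F(x,\cdot)$ has a nondegenerate local minimizer $y^*(x)$ within $O(1/\Lambda')$ of the constrained one. We can thus arrange that
$$
|n\nabla_{x_i}\mathcal F(x,y^*(x))-n\nabla_{x_i}\mathcal E(x)|\le3\kappa/4 .
$$

For $y$ near $y^*(x)$, the distance of each pair lies within a $D$-independent bound of $0$, $Dr_l$ or $D|r_l\mathbf d_l-r_{l'}\mathbf d_{l'}|$, according to the type of the pair. These ranges are disjoint when $D$ is large. On them, define $U$ to be respectively
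$$
\frac Nn\,U_0,\qquad NU_l,\qquad Nn\Lambda'Q_{ll'},
$$
and extend it smoothly with compact support. The interaction force on every agent is then $-n$ times the gradient of $\mathcal F$ in that agent's position. The number of nodes is independent of $n$. Adding a bounded number of idle output nodes, with $\varphi_l=0$, we obtain every large $N$.

**(d) The nodes follow the minimizer.** Here the large parameter of Section 3.1 is $n$. While $y$ stays near $y^*(x)$, the velocities and accelerations of the workers are bounded independently of $n$. So are the first two time derivatives of $y^*(x(t))$. Put
$$
z=y-y^*,\qquad\mathcal W(t,z)=\mathcal F(x,y^*+z)-\mathcal F(x,y^*),\qquad E=\tfrac12|\dot z|^2+n\mathcal W .
$$
For small $z$, we have $c|z|^2\le\mathcal W\le Cz\cdot\nabla_z\mathcal W$ and $|\partial_t\mathcal W|\le C|z|^2$. The node equation, with $f$ applied to each node, reads
$$
\ddot z=f(\dot y)+u-\ddot y^*-n\nabla_z\mathcal W.
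$$
It gives $\dot E\le C(1+E)-c|\dot z|^4$.

As long as $E$ is below any fixed bound, $z=O(n^{-1/2})$. Differentiating $z\cdot\dot z$ then gives $nz\cdot\nabla_z\mathcal W\simeq|\dot z|^2$, so $E\preceq C|\dot z|^2$. Consequently
$$
\dot E+E\preceq C+C|\dot z|^2-c|\dot z|^4\le C',
$$
where $C'>0$ does not depend on the chosen bound.

Let $\mathcal O$ be defined by the conditions on the workers, together with $z$ small and $E<1$. For large $n$, Lemma 1 gives $E<C'+2$ throughout. Hence $z=O(n^{-1/2})$, which changes the forces on the workers by less than $\kappa/4$. ∎

## 4. Proof of Theorem 1

We construct an energy of the form (5) and study
$$
\ddot x_i=\Phi_i-n\nabla_{x_i}\mathcal E(x),\qquad\Phi_i=f(\dot x_i)+u_i,\qquad|u_i|\le M':=M_*-\varepsilon/2,\tag{6}
$$
for $n$ agents. We use $\langle\xi,\xi'\rangle=\frac1n\sum_i\xi_i\cdot\xi_i'$ and its norm $\|\cdot\|$. All estimates are uniform in $n$, in the control and in time.

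The letter $C$ denotes absolute constants. The number $A$ is an absolute constant, chosen large compared with them. Given $\varepsilon$, we then choose, in this order,
$$
L\text{ large},\quad\eta\text{ small},\quad\lambda\text{ large},\quad m\text{ small and rational},\quad\delta\text{ small},\quad K\text{ large}.
$$
Constants $C_\varepsilon$ depend only on $A$ and $\varepsilon$, and constants $C_\eta$ may also depend on $\eta$. We write $o(1)$ for quantities made arbitrarily small by the choice of $m,\delta,K$. The constants in $O(K^{-1/2})$ may depend on all earlier parameters.

### 4.1. Proof of Step 1

**Profiles.** Put $\sigma=\varepsilon/(100A^3)$. Choose smooth 1-periodic functions of $s\in[-\frac12,\frac12]$ as follows:

- $p$ has mean zero, $-A^3\le p\le\varepsilon/8$, and $p=-A^3$ for $|s|\le4\sigma$;
- $k$ has mean zero, $|k|\le A^2/\sigma$, and $k=-A^2$ for $|s|\ge\sigma$;
- $B$ takes values in $[A^{7/2},A^{7/2}/\sigma]$, and equals the upper bound for $|s|\le\sigma$ and the lower bound for $|s|\ge2\sigma$;
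- $Z_*\le a$, with $Z_*=-A^2$ for $|s|\le2\sigma$ and $Z_*=a$ for $|s|\ge3\sigma$;
- $0\le\chi\le1$, with $\chi=0$ for $|s|\le3\sigma$ and $\chi=1$ for $|s|\ge4\sigma$.

They will be evaluated at $s=q/L$, where $q\in\mathbb R/L\mathbb Z$ is the phase of the mechanism. We take $L$ so large that $4A/L\le\sigma$ and $4A(|B'|+|Z_*'|+|\chi'|)\le L$. Define $L$-periodic functions $P(q)$ and $\omega(q)\ge2$ by
$$
P'=p,\qquad\omega'/\omega=k .
$$

**Belts and wheels.** Let $\mathbf s$ be a smooth simple closed curve of length one around the origin, parametrized by arclength. We take it thin, so that $\mathbf s'=\pm e_1$ outside a set of parameters of measure at most $\eta$. Let $\psi$ be the 1-periodic indicator function of that set.

Put $\ell=\eta^4$. Let $\delta$ be such that $L/\delta$ is an integer, and define $\delta'$ by $L/\delta'=L/\delta+1$. With $R_\vartheta$ denoting rotation by $\vartheta$, consider the points
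$$
m\ell e_1+\delta\big(e_2\pm\mathbf s(q/\delta)\big),
$$
$$
-(1-m)\ell e_1+\lambda\delta'\Big(e_2+\frac1{2\pi}R_{2\pi q/\delta'+j\pi/2}\,e_1\Big),\qquad j=0,1,2,3,
$$
together with their mirror images in the horizontal axis. This gives four *belt* points, each of weight $(1-m)/4$, and eight *wheel* points, each of weight $m/8$. The twelve points are distinct and their weighted mean is zero. Each carries one cluster. Let $\gamma_i(q)$ be the point assigned to agent $i$, and set
$$
\Gamma_i(\theta)=b+R_\vartheta\gamma_i(q),\qquad\theta=(b,\vartheta,q).
$$

By the symmetries, $\partial_{b_1}\Gamma,\partial_{b_2}\Gamma,\partial_\vartheta\Gamma,\partial_q\Gamma$ are orthogonal. Their squared norms are $1,1,\mathcal I(q),\mu$, where
$$
\mathcal I=m(1-m)\ell^2+O(\lambda^2\delta^2),\qquad\mathcal I'=O(\delta),\qquad\mu=1-m+m\lambda^2 .
$$
The configuration determines $b$, $\vartheta$ and the two phases $q/\delta$, $q/\delta'$ modulo one. The difference of the phases is $q/L$. Hence $\Gamma$ is an embedding. We write $\partial_q\Gamma_i=\mathbf t_i$ on the belts and $\partial_q\Gamma_i=\lambda\mathbf t_i$ on the wheels, so that $|\mathbf t_i|=1$.

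**Normal directions.** Let $\mathcal N_\theta$ be the normal space to the image of $\Gamma$. Let $\mathcal B$ be the space of vectors that vanish on the wheels and are orthogonal to $\partial_b\Gamma$ and $\partial_q\Gamma$. Denote by $\mathcal N^{\rm b}$ the orthogonal projection of $\mathcal B$ onto $\mathcal N_\theta$, and by $\mathcal N^{\rm w}$ its orthogonal complement in $\mathcal N_\theta$. These are smooth bundles, since $\partial_\vartheta\Gamma\notin\mathcal B$. They have two properties.

**(N1)** If $\xi\in\mathcal N^{\rm b}$, its wheel components are $o(1)\|\xi\|$.

Indeed, $\xi=w-\mathcal I^{-1}\langle w,\partial_\vartheta\Gamma\rangle\partial_\vartheta\Gamma$ with $w\in\mathcal B$. As $w$ has mean zero, $|\langle w,\partial_\vartheta\Gamma\rangle|\le2\delta\|w\|$.

**(N2)** If $\xi\in\mathcal N^{\rm w}$ has root mean square $S$ over the wheel agents, its belt components are at most $4m\lambda S$.

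Indeed, $\xi\perp\mathcal B$, so its belt components have the form $c_0+c_1\mathbf t_i$. Orthogonality to $\partial_b\Gamma$ and $\partial_q\Gamma$ gives $(1-m)|c_0|\le mS$ and $(1-m)|c_1|\le m\lambda S$.

Call a vector *internal* if it has mean zero in each cluster. Internal vectors supported on the belts lie in $\mathcal N^{\rm b}$, and those supported on the wheels lie in $\mathcal N^{\rm w}$. Choose isometries $T_\theta$ from a fixed orthogonal sum of two spaces onto $\mathcal N^{\rm b}\oplus\mathcal N^{\rm w}$, respecting the splitting and equal to the identity on internal vectors. After lifting $q$ to $\mathbb R$, we can take them smooth with bounded derivatives. Their derivatives involve only the finitely many cluster-constant directions.

In a tubular neighborhood, write $x=\Gamma(\theta)+T_\theta z$ with $z=z^{\rm b}+z^{\rm w}$, and define
$$
\mathcal E=P(q)+\frac K2\Big(\omega(q)^2\|z^{\rm b}\|^2+\|z^{\rm w}\|^2\Big).\tag{7}
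$$
This energy is invariant under direct isometries. It has the form (5), with functions $G_j$ independent of $n$.

### 4.2. Proof of Step 2

We use the notation
$$
V=\dot b,\qquad\Omega=\dot\vartheta,\qquad\rho=\dot q,\qquad\xi=T\dot z=\xi^{\rm b}+\xi^{\rm w},\qquad h^{\rm w}=\tfrac12\|\xi^{\rm w}\|^2+\tfrac K2\|z^{\rm w}\|^2 .
$$
Since normal vectors have mean zero, $V$ is the mean velocity. Thus $\dot V=\frac1n\sum\Phi_i$.

**Lemma 2.** *Suppose that $\dot\theta$, $\dot z$ and $\sqrt Kz$ are bounded in the maximum norm, independently of $K$ and $n$. Then $\dot\theta$ is slow, and $\langle\varphi,\xi^{\rm b}\rangle\simeq\langle\varphi,\xi^{\rm w}\rangle\simeq0$ for every slow vector $\varphi$. Moreover,*
$$
K\omega^2\|z^{\rm b}\|^2\simeq\|\xi^{\rm b}\|^2,\qquad h^{\rm w}\simeq\|\xi^{\rm w}\|^2,\qquad\dot h^{\rm w}\simeq\langle\xi^{\rm w},\Phi\rangle,\tag{8}
$$
$$
\frac d{dt}(\mathcal I\Omega)\simeq\langle\Phi,\partial_\vartheta\Gamma\rangle,\qquad\mu\dot\rho\simeq\tfrac12\mathcal I'\Omega^2+\langle\Phi,\partial_q\Gamma\rangle-p-k\|\xi^{\rm b}\|^2.\tag{9}
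$$

*Proof.* Let $\partial$ denote a derivative in one coordinate of $\theta$, at fixed $z$. Testing (6) against the coordinate vector fields gives
$$
T^*(\ddot x-\Phi)=-K(\omega^2z^{\rm b}+z^{\rm w}),\qquad\langle\ddot x-\Phi,\partial\Gamma+(\partial T)z\rangle=-\partial\mathcal E,\tag{10}
$$
where $\ddot x=\ddot\Gamma+T\ddot z+2\dot T\dot z+\ddot Tz$. We have $\partial\mathcal E=O(1)$. Therefore the normal part of $\ddot x$ is $O(\sqrt K)$ and its tangential part is $O(1)$. Since $T\ddot z$ is normal, it follows that $\ddot\theta=O(1)$. Thus
$$
\ddot z^{\rm b}=-K\omega^2z^{\rm b}+O(1),\qquad\ddot z^{\rm w}=-Kz^{\rm w}+O(1).
$$

Let $\zeta,\zeta'$ be scalar components of $z^{\rm b}$ or $z^{\rm w}$. We have $\dot\zeta\simeq0$, which proves the assertion about slow vectors. Differentiating $\dot\zeta\zeta'$ gives $\dot\zeta\dot\zeta'\simeq K\omega^2\zeta\zeta'$ if $\zeta$ belongs to $z^{\rm b}$, and $\dot\zeta\dot\zeta'\simeq K\zeta\zeta'$ if it belongs to $z^{\rm w}$. This proves the first two relations in (8). For components from different blocks both relations hold, and $\omega^2-1\ge3$ gives
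$$
K\zeta\zeta'\simeq0,\qquad\dot\zeta\dot\zeta'\simeq0.\tag{11}
$$

The operator $T^*\partial T$ is skew-symmetric. Hence
$$
\langle\ddot x,(\partial T)z\rangle=-K\langle\omega^2z^{\rm b}+z^{\rm w},T^*(\partial T)z\rangle+O(K^{-1/2})\simeq0,
$$
because only cross terms remain and (11) applies. The second equation in (10) becomes $\langle\ddot\Gamma,\partial\Gamma\rangle\simeq\langle\Phi,\partial\Gamma\rangle-\partial\mathcal E$. With (8), this is (9).

Finally, $\dot h^{\rm w}=\langle\xi^{\rm w},\Phi-\ddot\Gamma-2\dot T\dot z-\ddot Tz\rangle$. The normal part of $\ddot\Gamma$ is that of $D^2\Gamma(\dot\theta,\dot\theta)$, which is slow. The term with $\dot T$ is handled by skew-symmetry and (11), and $\ddot Tz=O(K^{-1/2})$. ∎

### 4.3. Proof of Step 3

Let $e=R_\vartheta e_1$ be the axis of the mechanism, and write $V=V_\parallel e+V_\perp e^\perp$. Define
$$
H=\tfrac12\|\dot x\|^2+\mathcal E-P(q),\qquad\tau=V_\perp-\ell\Omega,
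$$
$$
Z=\rho-\sqrt{|V|^2+\eta^2},\qquad Y=\eta V_\parallel-\lambda^{-7/4}\tau^2 .
$$
Here $\tau$ approximates the sideways velocity of the wheels, and $Z$ measures the speed of the stream that runs against $V$. For two agents in the same cluster, let
$$
h_{ii'}=\tfrac12|\dot x_i-\dot x_{i'}|^2+\tfrac K2\omega_i^2|x_i-x_{i'}|^2,
$$
where $\omega_i=\omega(q)$ on the belts and $\omega_i=1$ on the wheels. The trapping region is defined by
$$
H\le5A^2,\qquad h_{ii'}\le B,\qquad h^{\rm w}\le m\lambda^{3/4},\qquad|\tau|\le\lambda^{3/4},\qquad Z+\chi Y\ge Z_*.\tag{12}
$$

The state $x=\Gamma(0,0,L/2)$, $\dot x=\partial_q\Gamma$ has $H=\mu/2$, $h_{ii'}=h^{\rm w}=\tau=Y=0$ and $Z=1-\eta$. It satisfies (12) with room to spare.

**Lemma 3.** *Every solution of (6) starting in a small neighborhood of this state satisfies (12) for all $t\ge0$.*

*Proof.* We work up to the first time at which one of the inequalities becomes an equality, and apply Lemma 1 to each of them.

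**Consequences of (12).** The bound on $H$ controls the cluster centers, and the bound on $h_{ii'}$ controls the deviations from them. Thus Lemma 2 applies and $z=O(K^{-1/2})$. We have $\dot x=\dot\Gamma+\xi+O(K^{-1/2})$, so
$$
\|\dot x\|^2=|V|^2+\mathcal I\Omega^2+\mu\rho^2+\|\xi\|^2+O(K^{-1/2}).\tag{13}
$$
In particular $|V|,|\rho|,\|\xi\|\le4A$, $|Z|\le9A$ and $|Y|\le5A\eta$. Also $\|\xi^{\rm b}\|^2=\|\xi\|^2+o(1)$, and $\Omega=(V_\perp-\tau)/\ell$ is bounded independently of $m,\delta,K$.

Each belt cluster has weight at least $1/8$, and $\sqrt B\ge A$. Using (N1) for the wheels, we obtain
$$
\begin{aligned}
&\text{belts:}&&\dot\Gamma_i=V+\rho\mathbf t_i+o(1),&&|\xi_i|\le C\sqrt B,\\
&\text{wheels:}&&\dot\Gamma_i=V_\parallel e+\tau e^\perp+\lambda\rho\mathbf t_i+o(1),&&|\xi_i|\le5\lambda^{3/8}.
\end{aligned}\tag{14}
$$
Hence $|\Phi_i|\le C_\varepsilon$ on the belts, and $|\dot V|\le C_\varepsilon$. The contributions of the wheel forces to $\dot V$ and $\dot\rho$ are $o(1)$.

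We will use the expansion
$$
f(\dot\Gamma_i+\xi_i)=f(\dot\Gamma_i)+Df(\dot\Gamma_i)\xi_i+\mathsf r_i,\qquad|\mathsf r_i|\le(3|\dot\Gamma_i|+|\xi_i|)|\xi_i|^2.\tag{15}
$$
By Lemma 2, its linear term is $\simeq0$ when tested against a slow vector.

**The bound on $H$.** Put $S=\|\dot x\|$. By (8) and (13), $H\preceq S^2$. Jensen's inequality gives
$$
\dot H=\langle\dot x,\Phi\rangle-p\rho\preceq S^2-S^4+(A^3+1)S\le4A^4-A^2S^2\preceq A^2(4A^2-H).
$$
This is less than $-1$ when $H\ge5A^2-1$.

**The bound on $h_{ii'}$.** The difference $x_i-x_{i'}$ solves an oscillator equation with stiffness $K\omega_i^2$ and forcing $\Phi_i-\Phi_{i'}$. Put $S=|\dot x_i-\dot x_{i'}|$. As in Lemma 2, $h_{ii'}\simeq S^2\simeq K\omega_i^2|x_i-x_{i'}|^2$. By (4) and $|k|\le A^{-3/2}B$,
$$
\dot h_{ii'}\preceq S^2-\tfrac14S^4+2S+4A|k|S^2\le1+\frac{B^2}{16}-\frac B8S^2\simeq1+\frac{B^2}{16}-\frac B8h_{ii'} .
$$
The time derivative of $B(q/L)$ is at most one in absolute value. Hence $\frac d{dt}(h_{ii'}-B)\preceq-1$ when $h_{ii'}\ge B-1$.

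**The bound on $h^{\rm w}$.** Let $S$ be the root mean square of $\xi^{\rm w}$ over the wheel agents. By (N2) and (8), $h^{\rm w}/m\simeq S^2+o(1)$. Lemma 2 also gives $\dot h^{\rm w}\simeq\langle\xi^{\rm w},\Phi-f(\dot\Gamma)\rangle$. We estimate the belt terms by (N2), and the wheel terms by (N1) and (4). This yields
$$
\dot h^{\rm w}/m\preceq C_\varepsilon\lambda S+S^2-\tfrac14S^4+o(1)\preceq\lambda^{2/3}\big(C_\varepsilon\lambda^{2/3}-h^{\rm w}/m\big).
$$
For large $\lambda$, this is less than $-1$ when $h^{\rm w}/m\ge\lambda^{3/4}-1$.

**The bound on $\tau$.** Let $\bar\Phi^{\rm b}$ and $\bar\Phi^{\rm w}$ be the means of $\Phi_i$ over the belts and over the wheels. Since $\delta$ is chosen after $m$, the first equation in (9) gives
$$
\ell\dot\Omega\simeq e^\perp\cdot(\bar\Phi^{\rm b}-\bar\Phi^{\rm w})+o(1).
$$
On each wheel the four vectors $\mathbf t_i$ form a square. The mean of $f(w+\lambda\rho\mathbf t_i)$ over them is $(1-|w|^2-2\lambda^2\rho^2)w$. By (14), the remainders in (15) are at most $C_\varepsilon\lambda^{7/4}$ on the wheels. As $\dot V_\perp=\dot V\cdot e^\perp-\Omega V_\parallel$, we obtain
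$$
\dot\tau\simeq-(\tau^2+2\lambda^2\rho^2)\tau+\mathsf r,\qquad|\mathsf r|\le C_\eta\lambda^{7/4}.\tag{16}
$$
The cubic term dominates near $|\tau|=\lambda^{3/4}$. Lemma 1 therefore applies to $\pm\tau-\lambda^{3/4}$.

**The evolution of $Z$.** The belt clusters form two pairs, each with opposite tangents $\pm\mathbf t$. Let $\phi$ be the angle between $V$ and $\mathbf t$, and put
$$
d=\rho-|V|,\qquad\mathbf n=\frac V{\sqrt{|V|^2+\eta^2}}.
$$
Expanding $f$, the mean of $(\pm\mathbf t-V/|V|)\cdot f(V\pm\rho\mathbf t)$ over the two signs equals
$$
G=d\,\big(1-\rho^2-|V|^2+2\rho|V|\cos^2\phi\big)=d-d^3-2d\rho|V|\sin^2\phi.\tag{17}
$$
If $V=0$, any unit vector may replace $V/|V|$.

The mean of $f(V\pm\rho\mathbf t)$ has norm at most $CA^2|V|$. Replacing $V/|V|$ by $\mathbf n$ therefore costs at most $CA^2\eta$. Also $|\mathbf t-\mathbf n|+|\mathbf t+\mathbf n|\le2+2|\mathbf n\wedge\mathbf t|$. With a bar denoting the mean over the two pairs, (9), (14) and (15) give
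$$
\dot Z\succeq\overline{G-M'(1+|\mathbf n\wedge\mathbf t|)}-p-\big(k+C\sqrt B\big)\|\xi\|^2-CA^2\eta.\tag{18}
$$
For $|s|\ge2\sigma$ we have $k+C\sqrt B=-A^2+CA^{7/4}\le0$. There, the vibrations can only help.

We also have
$$
G\ge-CA^2\qquad\text{whenever }d\le1.\tag{19}
$$
For $0\le d\le1$, this follows from $|\rho|,|V|\le4A$. For $d\le0$, the inequality $\rho^2+|V|^2-2\rho|V|\cos^2\phi\ge d^2/2$ gives $G\ge|d|(d^2/2-1)\ge-1$.

**The evolution of $Y$.** We have $\dot V_\parallel=\dot V\cdot e+\eta^{-4}(V_\perp-\tau)V_\perp$. Together with (16), this gives
$$
\dot Y\succeq\eta^{-3}V_\perp^2-C_\varepsilon\eta+4\lambda^{1/4}\rho^2\tau^2-C_\eta|\tau| .
$$
Where $\chi\ne0$, we have $Z_*=a$, and (12) implies $\rho\ge1/2$. For large $\lambda$, it follows that
$$
\chi\dot Y\succeq\chi\big(\eta^{-3}V_\perp^2-C_\varepsilon\eta\big).\tag{20}
$$

**The last inequality in (12).** Put $X=Z+\chi Y-Z_*$, and consider an interval on which $0\le X\le\eta$. On it, $Z_*>-A^2$, so $|s|>2\sigma$. Moreover $d\le1$. Adding (18), (20) and the derivatives of the profiles, we obtain $\dot X\succeq\Psi$, where $\Psi$ is bounded below as follows.

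If $|s|\le4\sigma$, then $p=-A^3$, and (19) gives $\Psi\ge A^3-CA^2\ge1$.

If $|s|\ge4\sigma$, then $\chi=1$ and $Z_*=a$, and both have zero derivative. Also $|d-a|\le CA\eta$, so $d-d^3\ge M_*-C_\varepsilon\eta$. When $\psi(q/\delta)=0$, all belt tangents equal $\pm e$. Then $|V|\sin^2\phi\le|V_\perp|$ and $|\mathbf n\wedge\mathbf t|\le|V_\perp|/\eta$, so
$$
\Psi\ge M_*-M'-\frac\varepsilon8-C_\varepsilon\eta-C_\varepsilon\frac{|V_\perp|}\eta+\frac{V_\perp^2}{\eta^3}\ge\frac{3\varepsilon}8-C_\varepsilon\eta\ge\frac\varepsilon4 .
$$
When $\psi(q/\delta)=1$, we still have $\Psi\ge-C_\varepsilon$.

Since $\rho\ge1/2$ wherever $\chi\ne0$, all cases are covered by
$$
\Psi\ge\frac\varepsilon4-C_\varepsilon\,\chi\rho\,\psi(q/\delta).
$$
Let $\bar\psi\le\eta$ be the mean of $\psi$, and let $\psi_1$ be a periodic primitive of $\psi-\bar\psi$. Then
$$
\chi\rho\,\psi(q/\delta)=\chi\rho\,\bar\psi+\frac d{dt}\big(\delta\chi\,\psi_1(q/\delta)\big)+O(\delta).
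$$
For small $\eta$, we conclude that $\dot X\ge\varepsilon/8+\dot w+r$ with $w,r=o(1)$. Lemma 1 applies to $-X$ with $\nu=\eta\le\varepsilon/8$.

None of the five inequalities can therefore become an equality. ∎

### 4.4. Proof of Step 4

We claim that, on every time interval of length one,
$$
\int\big(\rho^2+\|\xi\|^2\big)\,dt\ge c\,\varepsilon,\tag{21}
$$
where $c>0$ is absolute.

If $|s|\ge4\sigma$ at some time in the interval, then $|s|\ge3\sigma$ throughout, by the choice of $L$. In that case $\rho\ge1/2$, and (21) holds.

Otherwise $p=-A^3$ throughout. When $d\le1$ we use (19). When $d>1$ we have $\rho>1$, and hence $G\ge-CA^3\rho^2$. Since $|k|+\sqrt B\le CA^5/\varepsilon$, inequality (18) gives
$$
\dot Z\succeq\tfrac12A^3-CA^5\varepsilon^{-1}\big(\rho^2+\|\xi\|^2\big).
$$
The increment of $Z$ is at most $18A$. Integrating proves (21), because $A$ is a large absolute constant.

Up to $O(K^{-1/2})$, the rigid velocity fields at $x$ are spanned by $\partial_b\Gamma$ and $\partial_\vartheta\Gamma$. The quantity $\Delta$ computed for these $n$ agents is therefore
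$$
\mu\rho^2+\|\xi\|^2+O(K^{-1/2}).
$$
For large $K$, its integral over each unit interval is at least $c\varepsilon/2$.

Now fix all the parameters. Take for $\mathcal K$ a closed tubular neighborhood of the center configurations of the mechanism, and take $r$ small. These choices do not depend on $K$. Thus, for our large $K$, the region (12) lies over the interior of $\mathcal K_n$. Its speeds are less than some $R$ independent of $n$.

Apply Proposition 1 to (7) with $\kappa=\varepsilon/4$. Take the initial data in $\mathcal O$ whose workers lie in the neighborhood of Lemma 3. They form a nonempty open set. Replacing $W$ by $\tilde W$ amounts to adding a control of size at most $\varepsilon/4$.

As long as the workers remain in $\mathcal K_n$ with speeds at most $R$, they solve (6) with controls bounded by
$$
M+\varepsilon/4+\varepsilon/4=M'.
$$
Lemma 3 then keeps them strictly inside that domain, so this holds for all time. Since $n\ge N/2$, the value of $\Delta$ for the whole swarm is at least half of its value for the workers. This proves (2). ∎

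## 5. Proof of Theorem 2

The forces $F_i$ are bounded. Because of the cubic friction, so are the velocities along every admissible trajectory. For $w_0\in\mathbb R^2$, the energy
$$
E_{w_0}=\frac12\sum_i|v_i-w_0|^2+\frac1{2N}\sum_{i\ne j}W(x_i-x_j)
$$
is bounded below. Since $\sum F_i=0$, it satisfies
$$
\dot E_{w_0}=\sum_i(v_i-w_0)\cdot(f(v_i)+u_i).\tag{22}
$$

### 5.1. Proof of the first statement

Apply the constant control $u_i=M_*e_1$, and take $w_0=2ae_1$. Then $f(w_0)=-M_*e_1$. With $w=v-w_0$, a direct expansion gives
$$
w\cdot(f(v)+M_*e_1)=-\big(|w|^2+\tfrac32w_0\cdot w\big)^2-\tfrac14(w_0\wedge w)^2 .
$$
This vanishes only at $v=2ae_1$ and $v=-ae_1$, and both are zeros of $f+M_*e_1$.

By (22) and Barbalat's lemma, each $v_i$ converges to one of these two values. Since $\ddot v_i$ is bounded, $\dot v_i\to0$, and therefore $F_i\to0$. The swarm thus splits into at most two groups, whose mutual distance tends to infinity. The forces between the groups tend to zero, and hence so do the total forces exerted on each agent by its own group.

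An isolated agent can be steered from either limiting velocity to $\bar v$ with $|u|\le M_*/2$. It suffices to let its speed approach one, and then to move its velocity slowly near the unit circle. Let $v^\pm(t)$, $0\le t\le t_1$, be two such velocity paths.

At a large time $t_0$, prescribe for each agent, with the sign of its group,
$$
v_i(t_0+t)=v^\pm(t)+(1-t/t_1)\big(v_i(t_0)-v^\pm(0)\big).
$$
As $t_0\to\infty$, the changes of the relative positions within each group tend to zero, and the distance between the groups still tends to infinity. Hence $F_i\to0$ uniformly during the maneuver. For large $t_0$, the required control is admissible and the final state is a $\kappa$-flock. ∎

### 5.2. Proof of the second statement

If $\varepsilon$ exceeds a fixed constant $\varepsilon_0>0$, we take $\mathbf u=0$. Using (22) with $w_0=0$, and $|v|^2-|v|^4\le1-|v|^2$, the left-hand side of (3) is at most $4$. We may therefore assume that $\varepsilon$ is small.

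**The feedback.** Write $w=v-\bar v$ and $\hat w=w/|w|$. Choose $r_0\in(0,1)$ such that $|f|\le M_*/2$ for $|w|\le r_0$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, positive on $(0,\infty)$, equal to $s^3$ near zero and equal to one for $s\ge r_0$. Define
$$
\mathbf u(v)=-\chi(|w|)M\hat w-(1-\chi(|w|))f(v),\qquad\mathbf b=f+\mathbf u=\chi(|w|)\,(f-M\hat w).
$$
Then $\mathbf u$ is $C^1$ and $|\mathbf u|\le M$. We claim that
$$
w\cdot\mathbf b-9\varepsilon\operatorname{div}\mathbf b\le-\frac\varepsilon4|w|^2+C\varepsilon^2\qquad\text{on }\mathbb R^2.\tag{23}
$$

We have $\hat w\cdot f\le M_*$, with equality only at $v=-a\bar v$. Indeed, $\hat w\cdot f\le0$ for $|v|\ge1$. For $|v|\le1$, equality forces $|v|=a$ and $\hat w=v/|v|$.

At $v=-a\bar v$,
$$
\operatorname{div}\mathbf b=2-4a^2-\frac M{1+a}>0.4 .
$$
Fix a small ball around this point on which $r_0<|w|<2$ and $\operatorname{div}\mathbf b\ge1/3$. On this ball $w\cdot\mathbf b\le2\varepsilon$. The left-hand side of (23) is thus at most $-\varepsilon\le-\varepsilon|w|^2/4$.

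Outside the ball, $\hat w\cdot f$ is bounded away from $M_*$, and it behaves like $-|w|^3$ at infinity. For small $\varepsilon$, we therefore have $w\cdot\mathbf b\le-c|w|^4$ and $|\operatorname{div}\mathbf b|\le C|w|^2$ there. Young's inequality completes the proof of (23).

**Volume growth.** The closed-loop flow is $C^1$. By Liouville's formula, its Jacobian determinant is
$$
\mathcal J_t=\exp\int_0^t\sum_i\operatorname{div}\mathbf b(v_i)\,dt' .
$$
Let $\mathcal A$ be a ball of initial data. Velocities are uniformly bounded along trajectories from $\mathcal A$. The image of $\mathcal A$ at time $t$ therefore has volume
$$
\int_{\mathcal A}\mathcal J_t\le C_{\mathcal A}(1+t)^{2N}.
$$
By Markov's inequality and the Borel–Cantelli lemma, almost every initial state satisfies $\mathcal J_j\le j^{2N+2}$ for all large integers $j$. The divergence is bounded along each trajectory, so $\limsup_{t\to\infty}t^{-1}\log\mathcal J_t\le0$.

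Now (22) and (23) give
$$
\frac\varepsilon4\int_0^t\sum_i|v_i-\bar v|^2\,dt'\le CN\varepsilon^2t+E_{\bar v}(0)-E_{\bar v}(t)+9\varepsilon\log\mathcal J_t .
$$
Dividing by $N\varepsilon t$ and letting $t\to\infty$ proves (3) for almost every initial state.

Finally, take any initial state. Add to its uncontrolled trajectory on $[0,1]$ small polynomials $c_it^2+c_i't^3$, with $c_i,c_i'\in\mathbb R^2$. The resulting curves are admissible trajectories, and their endpoints fill an open set. One of these endpoints is a state from which (3) holds. ∎

## 6. Concluding remarks

The peak propulsion force $M_{\alpha,\beta}$ is the smallest control bound that guarantees approximate flocking for all potentials in $\mathcal U$ and all numbers of agents. Below it, the worst-case mean-square misalignment is comparable to the deficit $M_{\alpha,\beta}-M$. A feedback that uses only each agent's own velocity attains this order.

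Several questions remain. Our black holes require many agents and a potential with many wells, so the thresholds for fixed $N$, and for potentials with a single well, are not determined here. The construction also does not cover the mean-field limit with a fixed potential, or the constraint $\sum_i|u_i|\le M$ used for sparse controls. Finally, it would be interesting to know whether $\mathcal D(M)/(M_{\alpha,\beta}-M)$ has a limit at the threshold.

## References

1. G. Albi, D. Balagué, J. A. Carrillo and J. von Brecht. Stability analysis of flock and mill rings for second order models in swarming. *SIAM J. Appl. Math.* 74 (2014), 794–818.
2. F. A. Bornemann and C. Schütte. Homogenization of Hamiltonian systems with a strong constraining potential. *Physica D* 102 (1997), 57–77.
3. M. Caponigro, M. Fornasier, B. Piccoli and E. Trélat. Sparse stabilization and control of alignment models. *Math. Models Methods Appl. Sci.* 25 (2015), 521–564.
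4. J. A. Carrillo, Y. Huang and S. Martin. Nonlinear stability of flock solutions in second-order swarming models. *Nonlinear Anal. Real World Appl.* 17 (2014), 332–343.
5. J. A. Carrillo, D. Kalise, F. Rossi and E. Trélat. Controlling swarms towards flocks and mills. arXiv:2103.07304 (2021).
6. H. Cohn and A. Kumar. Algorithmic design of self-assembling structures. arXiv:0906.3550 (2009).
7. M. R. D'Orsogna, Y.-L. Chuang, A. L. Bertozzi and L. S. Chayes. Self-propelled particles with soft-core interactions: patterns, stability, and collapse. *Phys. Rev. Lett.* 96 (2006), 104302.
8. L. Gilz, E. P. Thesing and J. R. Anglin. The classical mechanics of autonomous microscopic engines. arXiv:1509.02778 (2015).
9. D. J. Happ, B. Jacob and C. Totzeck. Instantaneous control for stabilization of interacting particle systems: convergence rates and dominant frequencies. arXiv:2611.09838.
10. V. Jurdjevic and J. P. Quinn. Controllability and stability. *J. Differential Equations* 28 (1978), 381–389.
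11. D. Kalise, L. M. Moschen and G. A. Pavliotis. Mean-field feedback control on N-agent swarms: long-time local stabilization guarantees. arXiv:2612.45336.
12. M. Kapovich and J. J. Millson. Universality theorems for configuration spaces of planar linkages. *Topology* 41 (2002), 1051–1107.
13. C. Kolon, C. Medynets and I. Popovici. On the stability of rotating states in second-order self-propelled multi-particle systems. arXiv:2105.11419 (2021).
14. B. Piccoli, N. Pouradier Duteil and E. Trélat. Sparse control of Hegselmann–Krause models: black hole and declustering. *SIAM J. Control Optim.* 57 (2019), 2628–2659.
15. H. Rubin and P. Ungar. Motion under a strong constraining force. *Comm. Pure Appl. Math.* 10 (1957), 65–87.
16. D. Ruelle. Positivity of entropy production in nonequilibrium statistical mechanics. *J. Stat. Phys.* 85 (1996), 1–23.
17. F. Takens. Motion under the influence of a strong constraining force. In *Global Theory of Dynamical Systems*, Lecture Notes in Math. 819, Springer, 1980, 425–445.
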